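# Finite Horizon Stepsizes with Projection: Acceleration and Its Limits in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When a solver may run for only $T$ iterations, its stepsizes can be designed for that horizon. Zhang, Rybin and Luo did this for the primal-dual method for linear programming (LP). They proved the complexity $\mathcal O(\sqrt\kappa\log(1/\epsilon))$, against $\Omega(\kappa\log(1/\epsilon))$ for a constant stepsize. Their theorem, however, deletes the constraint $x\ge0$, which turns the LP into a linear system.

We remove this assumption. We give an explicit stepsize rule with which the projected method solves every solvable LP, from any initial point, in $\mathcal O(\kappa^{0.787}\log(1/\epsilon))$ iterations. Here the error bound constant of the LP replaces the smallest singular value. We also prove that the square-root rate cannot survive the projection: every predetermined nonnegative stepsize rule needs $\Omega(\kappa^{0.515})$ iterations on some standard-form LP. Finally, in the original setting without $x\ge0$, we improve the contraction factor to its exact optimal value.

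## 1 Introduction

Real-time applications often fix the number of iterations before a problem is solved. Zhang, Rybin and Luo [1] call the design of algorithms under such a budget *finite horizon optimization*. Their main example is the primal-dual method for LP, that is, projected gradient descent-ascent on the augmented Lagrangian. They report substantial speed-ups on LP benchmarks from changing only its stepsizes.

Their theory does not cover these benchmarks. To derive the stepsizes, they model the projection onto $x\ge0$ as a rare random event and keep only the projection-free term. Their acceleration theorem [1, Theorem 1] concerns $\min\{c^\top x:Ax=b\}$, where the objective is constant on the feasible set. This leaves open whether stepsizes provably accelerate the method on an actual LP.

We show that they do, but by less than on linear systems. Our contributions are as follows.

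- **Acceleration on every LP.** A cyclic rule of silver type gives the projected method the global last-iterate complexity $\mathcal O(\kappa^q\log(1/\epsilon))$, where $q=\log_{1+\sqrt2}2<0.787$ (Theorem 2). We assume no rank condition, uniqueness, strict complementarity or bound on how often the projection acts. If only $T$ and $\|A\|$ are known, the same rule gives a KKT residual of $\mathcal O(T^{-0.635})$.
- **The projection has a polynomial cost.** No predetermined nonnegative rule achieves an exponent below $0.515$ (Theorem 1). A loss relative to $\sqrt\kappa$ is therefore unavoidable.
- **The exact rate without projection.** Under the hypotheses of [1], we improve the contraction factor to $\sqrt{(L-\mu)/(L+\mu)}$ for every penalty $\beta>2/\mu$, and prove that this is optimal (Theorem 3).

We do not close the gap between the exponents $0.515$ and $0.787$. The results are theoretical, and their absolute constants are not optimized.

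### 1.1 Notations

- **Vectors and matrices.** Norms are Euclidean or spectral. We write $v^+$ and $v^-$ for the positive and negative parts of $v$, so that $v=v^+-v^-$. The $j$-th coordinate vector is $\mathbf e_j$.
- **Constraints.** For $x\ge0$, $\mathcal N(x)$ is the normal cone of $\mathbb R^n_+$ at $x$.
- **Constants.** We put $\rho=1+\sqrt2$, $\tau=1/\rho=\sqrt2-1$ and $q=\log_\rho2$. Thus $\rho^2=2\rho+1$ and $\tau^2+2\tau=1$.

### 1.2 Goal and Challenges

**Goal.** We want to choose the stepsizes in advance so that the worst-case error of the $T$-th iterate is small. The iteration itself stays as in [1], with a fixed penalty and one stepsize shared by both variables.

**Challenges.** There are two obstacles.

- **First: no polynomial structure.** With projection, the final error is not a matrix polynomial applied to the initial error. Neither Chebyshev polynomials [2] nor the semidefinite program of [1] controls it.
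- **Second: no fixed objective.** Long-step analyses of projected gradient descent [4] compare values of one convex function. Here every long step also moves the multiplier, and so changes that function.

## 2 Main Methods

### 2.1 LP Formulation and Algorithms

Consider the standard-form LP
$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\|A\|\le L$. We assume that it has a solution. Its value is $\mathrm{OPT}$ and its primal-dual solution set is $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$. The augmented Lagrangian is
$$\mathcal L_\beta(x,y)=c^\top x+y^\top(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$
Write $z^t=(x^t,y^t)$ and
$$r^t=Ax^t-b,\qquad w^t=y^t+\beta r^t,\qquad \nabla^t=c+A^\top w^t .$$
The primal-dual method is
$$x^{t+1}=(x^t-\eta_t\nabla^t)^+,\qquad y^{t+1}=y^t+\eta_t r^t.\tag{2}$$

For $x\ge0$, define the KKT residual by
$$\operatorname{res}(x,y)^2=\operatorname{dist}\big(0,\,c+A^\top y+\mathcal N(x)\big)^2+\|Ax-b\|^2 .$$
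We say that the LP has *error bound constant $\mu$ up to radius $R$* if
$$\mu\operatorname{dist}(z,\mathcal Z^*)\le\operatorname{res}(z)\quad\text{whenever } x\ge0\text{ and }\operatorname{dist}(z,\mathcal Z^*)\le R.\tag{3}$$

Every solvable LP has such a $\mu>0$ for every finite $R$. Indeed, Robinson's theorem on polyhedral multifunctions [7] gives $\mu_0,\delta_0>0$ such that $\mu_0\operatorname{dist}(z,\mathcal Z^*)\le\operatorname{res}(z)$ whenever $\operatorname{res}(z)\le\delta_0$. One can then take $\mu=\min\{\mu_0,\delta_0/R\}$. If $x\ge0$ is deleted, (3) holds globally with $\mu$ the smallest nonzero singular value of $A$, which is the parameter of [1].

As in [1], we take $0<\mu\le L$ and $\beta\ge2/\mu$. We put
$$\kappa=\beta^2L^2 .$$
For $\beta=4/\mu$, the choice in the experiments of [1], this is $16L^2/\mu^2$. The ratio $\kappa_M$ of the extreme nonzero eigenvalues of the update matrix in [1] satisfies $\kappa_M+2+\kappa_M^{-1}=\kappa$ when $\|A\|=L$. Both extreme eigenvalues belong to the singular value $L$. The explicit formula in [1] evaluates the smaller one at $\mu$, and we compare with the corrected value.

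> How fast can a predetermined stepsize rule make (2) converge when the projection is kept?

### 2.2 A Stepsize Rule for the Projected Method

Our rule uses the recursive pattern of the silver stepsizes of Altschuler and Parrilo [3]. We stop the recursion when the steps sum to a small multiple of $\beta$, the time scale on which the multiplier moves.

**Algorithm 1 (Cyclic silver rule).**

1. Input $T$, $L$ and $\beta$. Set $\theta=1/200$.
2. Let $k\ge0$ be the smallest integer with $\rho^k\ge\theta\kappa$. Set $\eta=\theta\beta\rho^{-k}$.
3. Set $\pi_0=(\eta)$ and $\pi_{j+1}=(\pi_j,\ \rho^{j-1}\eta,\ \pi_j)$.
4. Let $N=2^{k+1}-1$. Return $\lfloor T/N\rfloor$ copies of $\pi_k$, padded with zero steps to length $T$.

Since $2+\tau=\rho$, the entries of $\pi_j$ sum to $\rho^j\eta$. So $\eta\le1/(\beta L^2)$, and one *cycle* $\pi_k$ has $N$ steps with sum $\theta\beta$.

Moreover $N\le\kappa^q$ whenever $\kappa\ge1$. This is clear for $k=0$, and for $k\ge1$ we have $N<4\cdot2^{k-1}<4(\theta\kappa)^q$.

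## 3 Theoretical Guarantees

We first show that the theorem of [1] cannot be extended to (1) with the same rate.

**Theorem 1 (Lower bound for every stepsize rule).** *There is an absolute constant $c_0>0$ with the following property. Let $\beta\ge2/\mu$, $1\le T\le c_0(L/\mu)^{1.03}$ and $\eta_0,\dots,\eta_{T-1}\ge0$. Then there are an LP (1) with $AA^\top=L^2I$ that satisfies (3) with $R=\infty$, and an initial point with $x^0\ge0$, for which (2) gives*
$$\operatorname{dist}(z^T,\mathcal Z^*)\ge\tfrac1{300}\operatorname{dist}(z^0,\mathcal Z^*)>0 .$$

For $\beta=4/\mu$, even a fixed reduction of the error thus requires $\Omega(\kappa^{0.515})$ iterations. Our main result shows that polynomial acceleration is still possible.

**Theorem 2 (Upper bound with projection).** *Run (2) on a solvable LP (1) with the stepsizes of Algorithm 1. Let $z^0$ be arbitrary and let $D=\operatorname{dist}(z^0,\mathcal Z^*)$.*

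*(i) If (3) holds with $R=5\cdot10^5D$ and $\beta\ge2/\mu$, then for every $T$,*
$$\operatorname{dist}(z^T,\mathcal Z^*)\le2\cdot10^4\exp\Big(-\frac{T}{6500\,\kappa^{q}}\Big)D .$$

*(ii) If $T=2^{k+1}-1$ and $\beta=\sqrt{200\rho^k}/L$, then, with no reference to $\mu$,*
$$\operatorname{res}(x^T,w^T)\le22\,LD\,T^{-1/(2q)},\qquad 1/(2q)>0.635 .$$

Part (i) gives the complexity $\mathcal O(\kappa^q\log(1/\epsilon))$. A constant stepsize needs $\Omega(\kappa\log(1/\epsilon))$ iterations [1, Proposition 1]. That lower bound also applies to (1), since a linear system can be placed deep inside the orthant. The proof of Theorem 2 remains valid with any closed convex set in place of the orthant, provided a saddle point exists.

We now return to the setting of [1]. Delete $x\ge0$ and the projection, let $A$ have full row rank with singular values in $[\mu,L]$, and let $c\in\operatorname{range}(A^\top)$. Let $V_T$ be the infimum, over real stepsizes, of the worst-case ratio $\operatorname{dist}(z^T,\mathcal Z^*)/\operatorname{dist}(z^0,\mathcal Z^*)$. Up to a factor independent of $T$, the bound of [1] is
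$$\Big(1-\frac2{\sqrt{\kappa_M}+1}\Big)^T=\Big(\frac{L-2/\beta}{L+2/\beta}\Big)^{T/2}.$$
The next theorem replaces $2/\beta$ by the larger number $\mu$.

**Theorem 3 (Exact rate without projection).** *If $\mu<L$ and $\beta>2/\mu$, then*
$$\Big(\frac{L-\mu}{L+\mu}\Big)^{T/2}\le V_T\le\frac{2\beta\mu}{\sqrt{1-\mu^2/L^2}}\sqrt{\frac{\beta\mu+2}{\beta\mu-2}}\ \Big(\frac{L-\mu}{L+\mu}\Big)^{T/2}.$$
*Nonnegative stepsizes achieve the upper bound. The lower bound holds for every $\beta$.*

The coefficient of $\log(1/\epsilon)$ in the iteration count therefore falls by a factor of at least $\beta\mu/2$.

## 4 Proof of Main Results

### 4.1 Proof of Theorem 1

The proof has four steps.

- **Step 1.** We select some long steps as checkpoints.
- **Step 2.** We build an LP with one distinguished coordinate for each gap between checkpoints.
- **Step 3.** We show that each checkpoint passes the error to the next coordinate.
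- **Step 4.** We choose the initial point and compare distances.

Fix $\delta=10^{-4}$, $\gamma=0.499$ and $a=0.515$. Put $h_t=\beta L^2\eta_t$.

**Step 1.** A *plan* for a list of nonnegative numbers $h_t$ consists of:

- checkpoints $t_1<\dots<t_{k-1}$ with $h_{t_i}\ge1/(2\delta)$, whose removal leaves consecutive, possibly empty, gaps $I_1,\dots,I_k$;
- numbers $\ell_i\in(0,\delta]$ with $h_t\ell_i<1$ for all $t\in I_i$.

The *value* of the plan is
$$W=P_k\prod_{i<k}\big(\gamma\,\ell_iP_i\,h_{t_i}\big),\qquad\text{where}\quad P_i=\prod_{t\in I_i}(1-h_t\ell_i).$$

**Lemma 1.** *There is an absolute constant $c_1\in(0,\delta)$ such that, with $\ell_*=c_1T^{-1/a}$, every list of length $T$ has a plan with $W\ge1/2$ and with $\ell_i\ge\ell_*/2$ and $P_i\ge1/e$ for all $i$.*

The proof is in Section 4.4. Fix such a plan, and take $c_0$ so small that $\ell_*\ge6\mu^2/(\delta L^2)$. Then $\kappa\ge24/(\delta\ell_*)$. Since $\ell_i\sum_{t\in I_i}h_t\le\log(1/P_i)\le1$, we obtain
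$$\frac1\kappa\sum_{t\in I_i}h_t\le\frac\delta{12},\qquad \frac1\kappa\le\delta^2.\tag{4}$$

**Step 2.** Put
$$\lambda_i=\frac{\ell_i}{1+9\delta},\qquad \chi=\frac{(1-\delta)^2}2,\qquad \nu_i=\chi\sqrt{\lambda_i\lambda_{i+1}} .$$
Define a symmetric $k\times k$ matrix with positive entries by
$$B_{ij}=B_{ji}=(1-\lambda_i)\,\nu_i\cdots\nu_{j-1}\qquad(i\le j).$$
Let $\Gamma=I-B$ and $\Lambda=\operatorname{diag}(\lambda_i)$. For $i<j$ we have $B_{ij}/\sqrt{\lambda_i\lambda_j}\le\chi\delta^{j-i-1}$. Hence $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$ has unit diagonal and absolute off-diagonal row sums at most $1-\delta$. As $\lambda_i\ge\ell_*/3$, it follows that
$$2(\mu/L)^2I\preceq\delta\Lambda\preceq\Gamma\preceq2\Lambda\prec I.\tag{5}$$

Take $c=0$ and
$$A=L\big[\,B^{1/2},\ (\Gamma/2)^{1/2},\ -(\Gamma/2)^{1/2}\,\big]\in\mathbb R^{k\times3k}.$$
Then $AA^\top=L^2I$, and $\Pi=A^\top A/L^2$ is an orthogonal projection with leading block $B$.

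We check (3) for an arbitrary $b$. Given $x\ge0$, let $v=(\Gamma/2)^{-1/2}(Ax-b)/L$. The point $x+(0,v^-,v^+)$ is feasible, hence optimal. So
$$\operatorname{dist}(x,\mathcal X^*)\le\|v\|\le\|Ax-b\|/\mu.\tag{6}$$
Also $0\in\mathcal Y^*$. Vectors in $\mathcal N(x)$ are nonpositive, so
$$\operatorname{dist}(0,A^\top y+\mathcal N(x))\ge\|(A^\top y)^-\|\ge L\|(\Gamma/2)^{1/2}y\|\ge\mu\|y\| .$$
Thus (3) holds with $R=\infty$.

**Step 3.** We take $y^0=0$ and $b=A(x^0-\mathbf e_1)$, with $x^0$ chosen in Step 4. Put
$$p^t=\frac{A^\top r^t}{L^2},\qquad \zeta^t=\frac{A^\top y^t}{\beta L^2},\qquad f^t=p^t+\zeta^t,\qquad s^t=(h_tf^t-x^t)^+ .$$
Then (2) becomes
$$x^{t+1}=x^t-h_tf^t+s^t,\qquad p^{t+1}=p^t-h_tf^t+\Pi s^t,\qquad \zeta^{t+1}=\zeta^t+\tfrac{h_t}\kappa p^t,\tag{7}$$
with $p^0=\Pi\mathbf e_1$ and $\zeta^0=0$.

We first study an auxiliary process with the same recursion for $(p,\zeta)$. Coordinate $1$ is *switched on* at time $0$, and coordinate $i+1\le k$ at time $t_i$. The last $2k$ coordinates are never switched on. Before coordinate $j$ is switched on, we set $s_j^t=0$. At that time we set $x_j=0$, and from then on we use the formulas above for $s_j^t$ and $x_j^t$.

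For $t<t_i$, the vector $s^t$ is supported on $\{1,\dots,i\}$. Also $B_{jl}=\nu_{j-1}B_{j-1,l}$ for $l<j$. Induction on $t$ in (7) therefore gives
$$(p_j^t,\zeta_j^t)=\nu_{j-1}(p_{j-1}^t,\zeta_{j-1}^t)\qquad(i<j\le k,\ t\le t_i).\tag{8}$$

*Phase $i$* consists of the times $t_{i-1}<t\le t_i$, where $t_0=-1$ and $t_k=T$. We claim that throughout phase $i$,
$$x_i^t=0,\qquad p_i^t>0,\qquad 0\le\zeta_i^t\le9\delta p_i^t,\tag{9}$$
and that $\zeta_i^t\le3\delta p_i^t$ at its first time. This holds at time $0$. We proceed by induction on $t$.

*A step $t\in I_i$.* By (9), $s_i^t=h_tf_i^t$ and $x_i^{t+1}=0$. Because $B$ and $s^t$ are nonnegative, the other coordinates can only increase $(\Pi s^t)_i$. Hence
$$p_i^{t+1}\ge p_i^t-\lambda_ih_tf_i^t\ge(1-h_t\ell_i)p_i^t.\tag{10}$$
Since $P_i\ge1/e$, every earlier value of $p_i$ in this phase is at most $e\,p_i^{t+1}$. Now (4) and (7) give
$$0\le\zeta_i^{t+1}\le(3\delta+\delta/12)\,e\,p_i^{t+1}\le9\delta p_i^{t+1}.$$

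*The step $t=t_i$.* Here $x_i^t=x_{i+1}^t=0$. By (8), $s_i^t=h_tf_i^t$ and $s_{i+1}^t=\nu_ih_tf_i^t$. So $x_{i+1}^{t+1}=0$, and
$$p_{i+1}^{t+1}\ge\nu_ip_i^t+(1-\lambda_i-\lambda_{i+1})\nu_ih_tf_i^t\ge(1-2\delta)\nu_ih_tf_i^t .$$
Moreover,
$$0\le\zeta_{i+1}^{t+1}\le\nu_if_i^t\Big(1+\frac{h_t}\kappa\Big)\le\frac{1/h_t+1/\kappa}{1-2\delta}\,p_{i+1}^{t+1}\le3\delta p_{i+1}^{t+1}.$$
This proves the claim. Since $(1-2\delta)\chi/(1+9\delta)\ge\gamma$, it also gives
$$\frac{p_{i+1}^{t_i+1}}{\sqrt{\lambda_{i+1}}}\ge\gamma\,\ell_ih_{t_i}\frac{p_i^{t_i}}{\sqrt{\lambda_i}} .$$
Multiplying these inequalities and those in (10), we obtain
$$\frac{p_k^T}{\sqrt{\lambda_k}}\ge W\frac{p_1^0}{\sqrt{\lambda_1}}\ge\frac{1-\delta}{2\sqrt{\lambda_1}}.\tag{11}$$

**Step 4.** By (8) and (9), $f_j^t>0$ for $2\le j\le k$ and $t\le t_{j-1}$. Set
$$x_1^0=0,\qquad x_j^0=\sum_{t<t_{j-1}}h_tf_j^t\quad(2\le j\le k),\qquad x_j^0=\sum_{t<T}h_t|f_j^t|\quad(j>k).$$
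With this initial point, coordinate $j\le k$ needs no projection before it is switched on, and equals zero at that time. The remaining coordinates never need a projection. The auxiliary process is therefore the true trajectory of (2).

Since $r^0=LB^{1/2}\mathbf e_1$, (5) and (6) give
$$\operatorname{dist}(z^0,\mathcal Z^*)^2\le2(\Gamma^{-1})_{11}\le\frac2{\delta\lambda_1}.$$
This distance is positive because $r^0\ne0$.

For any $x^*\in\mathcal X^*$ we have $p^T=\Pi(x^T-x^*)$ and $x_k^T=0$. Hence
$$p_k^T\le x_k^*+p_k^T=\mathbf e_k^\top(I-\Pi)(x^*-x^T)\le\sqrt{\lambda_k}\,\|x^*-x^T\| .$$
By (11), the ratio of the final to the initial distance is at least $\frac{1-\delta}2\sqrt{\delta/2}>\frac1{300}$. ∎

### 4.2 Proof of Theorem 2

The proof again has four steps.

- **Step 1.** We state an inequality for a whole cycle that accounts for the moving multiplier.
- **Step 2.** We bound the residual after one cycle from an arbitrary point.
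- **Step 3.** We show that a potential decreases over a cycle.
- **Step 4.** We chain the cycles.

Let $g^t$ be the least-norm element of $\nabla^t+\mathcal N(x^t)$.

**Step 1.** The following lemma is proved in Section 4.5.

**Lemma 2.** *Let $0<\eta\le1/(\beta L^2)$, and suppose $\pi_j$ has length $N$ and sum $H\le\beta/2$. Run (2) with $\pi_j$ from any $z^0$. Then for every $u\ge0$,*
$$\begin{aligned}\tfrac12\|x^N-u\|^2+\tfrac{H^2}2\|g^N\|^2&+\sum_{t<N}\eta_t\langle\nabla^t,x^N-u\rangle+\tfrac\beta2\sum_{t<N}\eta_t\|r^t-r^N\|^2\\&\le\tfrac12\|x^0-u\|^2+\tfrac{3H^2}\beta\sum_{t<N}\eta_t\|r^t\|^2.\end{aligned}\tag{12}$$

In Steps 2 and 3 we index a single cycle by $0,\dots,N$, so $H=\theta\beta$. A bar denotes the average over $t<N$ with weights $\eta_t/H$. We abbreviate
$$g=g^N,\qquad r=r^N,\qquad Q=\sum_{t<N}\eta_t\|r^t\|^2,\qquad E=\operatorname{res}(x^N,w^N)=\sqrt{\|g\|^2+\|r\|^2}.$$
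By Cauchy–Schwarz, any two of $y^0,\dots,y^N,\bar y$ are within $\sqrt{HQ}$ of each other.

**Step 2.** Let $(x^*,y^*)$ be the solution nearest to $z^0$, at distance $D_0$. Optimality gives $\langle c+A^\top y^*,x^N-x^*\rangle\ge0$, and so
$$\langle\nabla^t,x^N-x^*\rangle\ge\langle y^t-y^*,r\rangle+\beta\langle r^t,r\rangle .$$
Thus (12) with $u=x^*$ yields
$$\tfrac12\|x^N-x^*\|^2+\tfrac{H^2}2\|g\|^2+H\langle\bar y-y^*,r\rangle+\tfrac\beta2(Q+H\|r\|^2)\le\tfrac12\|x^0-x^*\|^2+3\theta^2\beta Q .$$
Young's inequality gives
$$H|\langle\bar y-y^*,r\rangle|\le\tfrac12\|y^0-y^*\|^2+\tfrac12HQ+H^2\|r\|^2 .$$
Since $\theta=1/200$, we conclude that
$$\|x^N-x^*\|^2+H^2\|g\|^2+\tfrac\beta2(Q+H\|r\|^2)\le D_0^2 .$$
In particular, $\|w^N-y^*\|\le(1+\sqrt{2\theta}+\sqrt{2/\theta})D_0=21.1D_0$. Therefore
$$E\le D_0/H,\qquad \operatorname{dist}\big((x^N,w^N),\mathcal Z^*\big)\le22D_0.\tag{13}$$

In part (ii) the run is one cycle, and
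$$1/H=\sqrt{200}\,L\rho^{-k/2}=\sqrt{200\rho}\,L\,(T+1)^{-1/(2q)} .$$
As $\sqrt{200\rho}<22$, this proves (ii).

**Step 3.** Define
$$\Psi(x,y)=\mathcal L_\beta(x,y)-\mathrm{OPT}+\tfrac3{4\beta}\operatorname{dist}(y,\mathcal Y^*)^2 .$$
For $x\ge0$ and $y^*\in\mathcal Y^*$ we have $\mathcal L_0(x,y^*)\ge\mathrm{OPT}$. Completing the square shows that $\Psi(x,y)\ge0$ for $x\geq 0$.

Suppose that (3) applies at $(x^N,w^N)$. This point is then within $E/\mu\le\beta E/2$ of $\mathcal Z^*$. Let $x^*\in\mathcal X^*$ be nearest to $x^N$. Since $g-\nabla^N\in\mathcal N(x^N)$, every $y^*\in\mathcal Y^*$ satisfies
$$\langle w^N-y^*,r\rangle\le\mathcal L_0(x^N,w^N)-\mathrm{OPT}=\langle\nabla^N,x^N-x^*\rangle\le\langle g,x^N-x^*\rangle\le\tfrac\beta2\|g\|E.\tag{14}$$
Using $y^N=w^N-\beta r$ and $\mathcal L_\beta(z^N)=\mathcal L_0(x^N,w^N)-\frac\beta2\|r\|^2$, we also get
$$\operatorname{dist}(z^N,\mathcal Z^*)\le\tfrac32\beta E,\qquad \Psi(z^N)\le\beta\Big[\tfrac12E^2-\tfrac12\|r\|^2+\tfrac34\big(\tfrac E2+\|r\|\big)^2\Big]\le2\beta E^2.\tag{15}$$

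Now assume in addition that $x^0\ge0$. We prove
$$\Psi(z^N)\le\Psi(z^0)-\tfrac18\theta\beta E^2.\tag{16}$$
Define $s\ge0$ by
$$Hs^2=\sum_{t<N}\eta_t\big(\|r^t-r\|^2+\|r^t-r^0\|^2\big).$$
Then $\sqrt{Q/H}\le E+s$, $\|\bar r-r\|\le s$ and $\|r^0-r\|\le\sqrt2\,s$. We split the change of $\Psi$ into three parts.

*The primal move.* Add (12) at $u=x^0$ and at $u=x^N$, and use the identity
$$\langle\nabla^t,x^N-x^0\rangle=\mathcal L_\beta(x^N,y^t)-\mathcal L_\beta(x^0,y^t)+\tfrac\beta2\big(\|r^t-r^0\|^2-\|r^t-r\|^2\big).$$
After division by $H$, this gives
$$\mathcal L_\beta(x^N,\bar y)-\mathcal L_\beta(x^0,\bar y)\le\beta\big[-\theta\|g\|^2-\tfrac12s^2+6\theta^2(E+s)^2\big].\tag{17}$$

*The dual move.* Since $y^N-y^0=H\bar r$, the rest of $\mathcal L_\beta(z^N)-\mathcal L_\beta(z^0)$ equals
$$H\langle\bar r,r\rangle+\langle\bar y-y^0,r^0-r\rangle\le\theta\beta\big[\|r\|^2+Es+\sqrt2(E+s)s\big].\tag{18}$$

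*The distance term.* Let $y^*\in\mathcal Y^*$ be nearest to $y^0$. Then
$$\|y^N-y^*\|\le\operatorname{dist}(y^N,\mathcal Y^*)+2\|y^N-y^0\|\le\beta\big[\tfrac32E+2\theta(E+s)\big].$$
The squared distance to $\mathcal Y^*$ grows by at most $2H\langle y^N-y^*,\bar r\rangle$. Write $\bar r=r+(\bar r-r)$ and apply (14). The contribution to $\Psi$ is at most
$$\tfrac32\theta\beta\big[\tfrac12\|g\|E-\|r\|^2+\tfrac32Es+2\theta(E+s)s\big].\tag{19}$$

Adding (17)–(19), with $\theta=1/200$, gives
$$\frac{\Psi(z^N)-\Psi(z^0)}\beta\le\theta\big[-\tfrac12E^2-\tfrac12\|g\|^2+\tfrac34\|g\|E\big]+6\theta^2E^2+4.75\,\theta Es-0.49s^2 .$$
Maximizing over $\|g\|$ bounds the bracket by $-\frac7{32}E^2$. Maximizing over $s$ bounds the last three terms by $18\theta^2E^2$. Since $\frac7{32}-18\theta>\frac18$, (16) follows.

**Step 4.** Let $D_j$, $E_j$ and $\Psi_j$ be the distance, residual and potential after $j$ cycles. We prove by induction that
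$$D_j\le17000\,(1+\theta/16)^{-(j-2)/2}D.\tag{20}$$
This is clear for $j=0$. Suppose it holds for all indices below $j$. Those distances are then at most $2\cdot10^4D$. By (13), the error bound applies at the end of each of the first $j$ cycles.

For the first cycle, (13) and (15) give $D_1\le300D$ and $\Psi_1\le2D^2/(\theta^2\beta)$. Later cycles start with $x\ge0$. So (15) and (16) give $(1+\theta/16)\Psi_i\le\Psi_{i-1}$ for $2\le i\le j$. Since $\Psi_j\ge0$, for $j\ge2$ we obtain
$$D_j^2\le\tfrac94\beta^2E_j^2\le\frac{18\beta}\theta\Psi_{j-1}\le\frac{36}{\theta^3}(1+\theta/16)^{-(j-2)}D^2 .$$
As $6\theta^{-3/2}<17000$, this proves (20).

Finally take $j=\lfloor T/N\rfloor\ge T/\kappa^q-1$ and use $\log(1+\theta/16)\ge1/3201$. Zero steps do not increase the distance to $\mathcal Z^*$, so (i) follows. ∎

### 4.3 Proof of Theorem 3

Let $P(\lambda)=\prod_{t<T}(1-\eta_t\lambda)$. As observed in [1], the singular value decomposition of $A$ splits the error into orthogonal two-dimensional blocks. The worst-case ratio is therefore
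$$\max_{\sigma\in[\mu,L]}\|P(M_\sigma)\|,\qquad M_\sigma=\begin{pmatrix}\beta\sigma^2&\sigma\\-\sigma&0\end{pmatrix}.$$

**Lower bound.** We have
$$\|P(M_\sigma)\|^2\ge|\det P(M_\sigma)|=\Big|\prod_{t<T}\big(1-\eta_t(\beta-\eta_t)\sigma^2\big)\Big| .$$
The product is a polynomial in $\sigma^2$ of degree at most $T$, with value $1$ at $0$. By the extremal property of the Chebyshev polynomial $C_T$, its maximum modulus on $J=[\mu^2,L^2]$ is at least
$$1\Big/C_T\Big(\frac{L^2+\mu^2}{L^2-\mu^2}\Big)\ge\Big(\frac{L-\mu}{L+\mu}\Big)^T .$$

**Upper bound.** The eigenvalues $\lambda_\pm$ of $M_\sigma$ solve $S(\lambda)=\sigma^2$, where $S(\lambda)=\lambda^2/(\beta\lambda-1)$. Since $\beta\mu>2$, the set $F=S^{-1}(J)$ consists of two disjoint intervals in $(0,\infty)$. The eigenvectors $(\lambda_\pm,-\sigma)$ form an angle with cosine $2/(\beta\sigma)$. Hence
$$\|P(M_\sigma)\|\le\sqrt{\frac{\beta\mu+2}{\beta\mu-2}}\ \max_F|P|.\tag{21}$$

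Let $G_F(\cdot,z)$ be the Green function of the complement of $F$ in the Riemann sphere, with pole $z$. We use the following case of a theorem of Christiansen, Simon and Zinchenko [8, (1.8) and Theorem 3.10].

*If $F$ is a union of two disjoint compact real intervals and $0\notin F$, then some polynomial $P$ of degree at most $T$ satisfies $P(0)=1$ and*
$$\max_F|P|\le2\exp\big(\mathrm{PW}-T\,G_F(0,\infty)\big),\tag{22}$$
*where $\mathrm{PW}$ is the sum of the values of $G_F(\cdot,0)$ at its critical points.*

We may assume that this $P$ comes from nonnegative stepsizes. Indeed, replacing a factor $1-\eta\lambda$ by $1-(\operatorname{Re}\eta)^+\lambda$ does not increase its modulus for $\lambda>0$.

The map $S$ has degree two and a double zero at $0$. So $G_F(\lambda,0)=\frac12G_J(S(\lambda),0)$. For real $s\notin J\cup\{0\}$, and for $s=\infty$,
$$G_J(s,0)=\operatorname{arcosh}\left|\frac{2/s-\mu^{-2}-L^{-2}}{\mu^{-2}-L^{-2}}\right| .$$
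By symmetry of the Green function,
$$G_F(0,\infty)=\tfrac12G_J(\infty,0)=\tfrac12\log\frac{L+\mu}{L-\mu}.$$

The function $G_J(\cdot,0)$ has no critical point, and the only critical point of $S$ other than $0$ is $2/\beta$. Using $\operatorname{arcosh}X\le\log(2X)$, we get
$$\mathrm{PW}=\tfrac12G_J(4/\beta^2,0)\le\tfrac12\log\frac{\beta^2\mu^2}{1-\mu^2/L^2}.$$
Substitution in (21) and (22) completes the proof. ∎

### 4.4 Proof of Lemma 1

We first find a good plan with all $\ell_i$ equal, and then optimize it.

**Uniform plans.** Given $\ell\in(0,\delta]$, take as checkpoints the steps with $h_t\ell>2/3$, and set every $\ell_i=\ell$. This plan has $\log W=\sum_t\varphi(h_t\ell)$, where
$$\varphi(s)=\begin{cases}\log(1-s),&0\le s\le2/3,\\ \log(\gamma s),&s>2/3.\end{cases}$$
Integration by parts gives
$$a\Big(\frac23\Big)^{a}\int_0^\infty\varphi(s)s^{-1-a}\,ds=\log(2\gamma)+\frac1a-\sum_{j\ge1}\frac{(2/3)^j}{j-a}>0.\tag{23}$$
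For the sign, note that $\log(2\gamma)>-0.003$ and $1/a>1.941$. The first five terms of the series sum to less than $1.880$. The rest sum to at most $3(2/3)^6/(6-a)<0.049$.

We claim that there is an absolute constant $C$ such that, for all $h\ge0$,
$$\int_{\ell_*}^{\delta}\varphi(h\ell)\ell^{-1-a}\,d\ell=h^a\int_{h\ell_*}^{h\delta}\varphi(s)s^{-1-a}\,ds\ge-C.\tag{24}$$
The function $\varphi$ is nonpositive up to $1/\gamma$ and nonnegative afterwards. So (24) is clear if $h\ell_*\ge1/\gamma$. Otherwise, moving the lower limit to $0$ decreases the integral. By (23), the resulting integral is nonnegative once $h\delta$ exceeds an absolute constant $s_0$. For $h\delta\le s_0$, the expression is at least $-(s_0/\delta)^a\int_0^{1/\gamma}|\varphi(s)|s^{-1-a}ds$. This proves (24).

The measure $\ell^{-1-a}d\ell$ on $[\ell_*,\delta]$ has mass $(Tc_1^{-a}-\delta^{-a})/a$. This exceeds $CT/\log2$ if $c_1$ is small enough. Summing (24) over the steps and averaging, we conclude:

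(∗) *Every list of length at most $T$ has a uniform plan with $\ell\in[\ell_*,\delta]$ and $W\ge1/2$.*

**An optimal plan.** Maximize $W$ over all plans for the full list whose last parameter is $\ell_k=\ell_*$. Lowering the last parameter of a plan never decreases its value, so (∗) provides a candidate with $W\ge1/2$. The maximum is attained: there are finitely many checkpoint sets, and $\ell_iP_i$ tends to zero at any excluded endpoint of the range of $\ell_i$.

In a maximizing plan, subdivide a gap $I_i$ with $i<k$ by the plan that (∗) gives for that gap. This replaces the factor $\ell_iP_i$ by a factor of at least $\ell_*/2$. By maximality, $\ell_i\ge\ell_iP_i\ge\ell_*/2$. The same replacement in the last gap, with its last parameter lowered to $\ell_*$, gives $P_k\ge1/2$.

Finally, for $i<k$, decreasing $\ell_i$ cannot increase $\ell_iP_i$. Differentiation gives $\sum_{t\in I_i}\frac{h_t\ell_i}{1-h_t\ell_i}\le1$. Therefore
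$$\frac1{P_i}=\prod_{t\in I_i}\Big(1+\frac{h_t\ell_i}{1-h_t\ell_i}\Big)\le e .\qquad∎$$

### 4.5 Proof of Lemma 2

We use induction on $j$.

**Base case.** Here $H=\eta$. Let $v=x^1-x^0$. The projection gives $-v/\eta-\nabla^0\in\mathcal N(x^1)$, and so
$$\tfrac12\|x^1-u\|^2+\eta\langle\nabla^0,x^1-u\rangle+\tfrac12\|v\|^2\le\tfrac12\|x^0-u\|^2 .$$
Put $\omega=w^1-w^0=\beta Av+\eta r^0$. Then $A^\top\omega-v/\eta\in\nabla^1+\mathcal N(x^1)$. Since $\eta L^2\le1/\beta$,
$$\eta^2\|g^1\|^2\le\|v\|^2-2\eta\langle Av,\omega\rangle+\tfrac\eta\beta\|\omega\|^2=\|v\|^2-\eta\beta\|r^1-r^0\|^2+\tfrac{\eta^3}\beta\|r^0\|^2 .$$
These two inequalities imply (12).

**Inductive step.** Let $\pi_j$ have length $i$ and sum $H$. Then $\pi_{j+1}$ has length $N=2i+1$, middle step $\eta_i=\tau H$ and sum $\rho H\le\beta/2$.

Write $\sum_1$ for sums over $t<i$ and $\sum_2$ for sums over $i<t<N$. Let $\mathcal I_1(u)$, $\mathcal I_2(u)$ and $\mathcal I(u)$ be the left side minus the right side of (12) for the first half, the second half and the whole run. We know that $\mathcal I_1,\mathcal I_2\le0$, and must prove that $\mathcal I\le0$.

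For the middle step, put
$$G=\frac{x^i-x^{i+1}}{\tau H},\qquad \xi=\langle G-\nabla^i,x^{i+1}-x^i\rangle .$$
We have $G-\nabla^i\in\mathcal N(x^{i+1})$ and $x^i\ge0$. So $\xi\ge0$, and for all $u\ge0$,
$$\mathcal P(u):=\langle\nabla^i-G,x^i-u\rangle-\xi\le0 .$$
Since $g^i-\nabla^i\in\mathcal N(x^i)$, we also have
$$0\le\xi\le\tau H\langle g^i-G,G\rangle\le\tfrac{\tau H}2\big(\|g^i\|^2-\|G\|^2\big).\tag{25}$$

Consider the nonpositive combination
$$\Sigma=\mathcal I_1(u)+\mathcal I_2(u)+\rho\,\mathcal I_2(x^i)+\rho\,\mathcal I_2(x^N)+\tau H\,\mathcal P(u)+H\,\mathcal P(x^N).$$
It suffices to show that $\Sigma-\mathcal I(u)\ge0$. The terms in $\|g^N\|^2$ cancel, because $1+2\rho=\rho^2$. We collect the others in four groups.

*(a) Squared distances, $g^i$, $G$ and $\xi$.* Substituting $x^{i+1}=x^i-\tau HG$ gives
$$\tfrac12\|x^i-u\|^2-\tfrac12\|x^{i+1}-u\|^2+\tau H\langle G,u-x^i\rangle=-\tfrac{\tau^2H^2}2\|G\|^2$$
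and
$$\tfrac\rho2\big(\|x^N-x^i\|^2-\|x^{i+1}-x^i\|^2-\|x^{i+1}-x^N\|^2\big)+H\langle G,x^N-x^i\rangle=-\tau H^2\|G\|^2 .$$
As $\tau^2+2\tau=1$, this group totals
$$\tfrac{H^2}2\big(\|g^i\|^2-\|G\|^2\big)-\sqrt2H\xi .$$
It is nonnegative by (25), since $\sqrt2\,\tau<1$.

*(b) Terms in $\nabla^t$.* Put $d=r^N-r^i$ and $a^t=r^t-r^i$, and define $\Delta$ by
$$H\Delta=\rho\sum\nolimits_2\eta_t(y^t-y^i)-\sum\nolimits_1\eta_t(y^t-y^i).$$
Because $\rho-1-\sqrt2=0$, this group totals
$$\Big\langle\rho\sum\nolimits_2\eta_t\nabla^t-\sum\nolimits_1\eta_t\nabla^t-\sqrt2H\nabla^i,\ x^N-x^i\Big\rangle=H\langle\Delta,d\rangle+\beta\rho\sum\nolimits_2\eta_t\langle a^t,d\rangle-\beta\sum\nolimits_1\eta_t\langle a^t,d\rangle .$$

*(c) Squared differences of residuals.* These total
$$\tfrac\beta2\Big[\sum\nolimits_1\eta_t\big(\|a^t\|^2-\|a^t-d\|^2\big)-\tau H\|d\|^2+2\rho\sum\nolimits_2\eta_t\|a^t-d\|^2\Big].$$
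Let $V=\sum_2\eta_t\|a^t\|^2$. Using $2\langle a^t,d\rangle=\|a^t\|^2+\|d\|^2-\|a^t-d\|^2$, groups (b) and (c) add up to
$$H\langle\Delta,d\rangle+\tfrac\beta2\Big[H\|d\|^2+\rho V+\rho\sum\nolimits_2\eta_t\|a^t-d\|^2\Big]\ \ge\ \tfrac{\beta\rho}2V-\tfrac H{2\beta}\|\Delta\|^2 .$$

*(d) The last term of (12).* With $Q_1=\sum_1\eta_t\|r^t\|^2$, this group totals
$$\tfrac{3\rho H^2}\beta\big(2Q_1+H\|r^i\|^2\big).$$

It therefore remains to prove
$$\|\Delta\|^2\le12\rho HQ_1+6\rho H^2\|r^i\|^2+\rho\beta^2V/H.\tag{26}$$
The dual update gives $\|y^t-y^i\|\le\sqrt{HQ_1}$ in the first half. In the second half it gives $\|y^t-y^i\|\le(1+\tau)H\|r^i\|+\sqrt{HV}$. Hence
$$\|\Delta\|\le\sqrt{HQ_1}+(1+\rho)H\|r^i\|+\rho\sqrt{HV}.$$
Cauchy–Schwarz now yields (26), because $\rho H\le\beta/2$ implies
$$\frac1{12\rho}+\frac{(1+\rho)^2}{6\rho}+\frac{\rho H^2}{\beta^2}\le\frac1{12\rho}+\frac\rho3+\frac1{4\rho}=\frac{2\sqrt2}3<1 .\qquad∎$$

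## 5 Related Works

**Stepsize design for gradient descent.** Young [2] accelerated gradient descent on quadratics with Chebyshev stepsizes. Altschuler and Parrilo [3] obtained the exponent $q$ for smooth strongly convex functions, and Bok and Altschuler [4] extended it to projected and proximal gradient descent.

The pattern in Algorithm 1, and the idea of gluing two certificates across a long step, come from [3]. The form of (12) follows the composable schedules of Grimmer, Shu and Wang [5] and of Zhang and Jiang [6]. **The difference is that these works minimize a fixed function.** Lemma 2 carries both a projection and a moving multiplier through the recursion. Our potential is in the spirit of the sum of primal and dual gaps used by Hong and Luo [9].

**Lower bounds for stepsize rules.** Ma and Chen [10] introduced hard functions that pass the error along selected long steps. Jung, Cho and Yun [11] and Ye and Liu [12] strengthened this approach. Jeong and Hong [13] proved that the silver rate is sharp up to constants for gradient descent. The checkpoints in Section 4.1 come from this line of work, and averaging over scales also appears in [13].

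Those hard functions are not quadratic, so their bounds do not apply to (2). **The new part of Theorem 1 is a chain whose only nonlinearity is $x\mapsto x^+$.** The structure of $B$ ensures that earlier coordinates can only increase the error of the current one, however they oscillate.

**Stepsize design for saddle-point problems.** Shugart and Altschuler [14] obtained the contraction factor of Theorem 3 for unconstrained bilinear problems, using negative stepsizes that differ between the two variables. Theorem 3 shows that, with augmentation, one shared nonnegative stepsize suffices. Green functions are a standard tool for such polynomial problems [8], and are applied to min-max problems in [15]. Wu, Zheng, Cai and Luo [16] accelerate the extragradient method by stepsizes on unconstrained biaffine problems. These guarantees do not cover the projection in (2).

**First-order methods for LP.** Linear convergence under an error bound is known for the primal-dual hybrid gradient method; see the survey [17]. With averaging and restarts, its complexity is linear in the ratio of $L$ to a related sharpness constant [18]. That dependence is better than the one in Theorem 2, but it uses a different algorithm. Theorem 1 shows that, for $\beta\ge2/\mu$, predetermined nonnegative stepsizes cannot give (2) a linear dependence on $L/\mu$.

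## 6 Conclusion

Stepsizes alone accelerate the primal-dual method on general linear programs, with the projection included. For $\beta=4/\mu$, the best exponent of $\kappa$ among predetermined nonnegative rules is exactly $1/2$ without the constraint $x\ge0$. With the constraint, it lies between $0.515$ and $0.787$. Its exact value remains open, as does the effect of negative, random or adaptive stepsizes.
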